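\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\numberwithin{equation}{section}
\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\begproof}{\noindent{\bf Proof: }}
\newcommand{\finproof}{\par\rightline{\vrule height5pt width5pt depth0pt}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\centerline{{\LARGE The Occupation Time Needed for Consensus}}
\vskip 1mm
\centerline{{\LARGE in Switching Networks}}
\vskip 1mm
\centerline{{\LARGE with Strongly Connected Components}}
\vskip 8mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask how much time a switching network of $N$ agents, governed by the normalized
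continuous-time consensus scheme, has to spend in a given strongly connected digraph $G^0$.
We assume that the nonzero communication rates differ by at most a factor $K$ and that, at all times,
every component of the network is strongly connected. Loops are allowed and the switching is otherwise arbitrary.
We prove that the worst-case decay rate, per unit of time spent in $G^0$, equals an explicit cut functional of $G^0$
up to a factor independent of $N$, $K$ and $G^0$.
For $K=1$, the time constant of the worst $G^0$ has order $(\lfloor N/2\rfloor+1)!$,
and it is superpolynomial for every $G^0$ with degrees below $(1-\eps)\sqrt N$.
We also determine how close the consensus value can come to the extreme initial states,
up to an absolute factor in general and exactly if all links are bidirectional.
In the latter case, for $K=1$, the infimum of the weight of an agent in the consensus is $1/\lfloor (e-1)N!\rfloor$.
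\end{abstract}

\section{Introduction}
Agents that keep averaging their states will agree if their communication graph is connected often enough.
The classical criteria, such as that of Ren and Beard \cite{RB}, ask for connectivity in every time window
of a fixed length; see \cite{BCGR} for recent extensions.
Haskovec \cite{H} proposed to dispense with windows and to count only the total time that the network
spends in one strongly connected digraph $G^0$. His theorem asserts consensus when this occupation time is infinite.
He also remarks that the consensus value is emergent: in general, the initial states predict no more than that
it lies in their convex hull. We investigate how far these two statements can be sharpened.
How much occupation time does a given $G^0$ need, and which consensus values can switching produce?

The graphs other than $G^0$ are unrestricted in \cite{H}, but some restriction is necessary (Remark \ref{rem:need} below).
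We assume that their components are strongly connected and that their nonzero rates are comparable.
The system is then cut-balanced, and consensus follows from the theorem of Hendrickx and Tsitsiklis \cite{HT},
who use sums of the ordered states with geometric weights.
Martin and Girard \cite{MG} made this quantitative. Their contraction factor is $1-(8C N^2)^{-\lfloor N/2\rfloor}$,
where the cut-balance constant $C$ is at least $N-1$ already for a star with normalized rates.
For bidirectional networks in discrete time with nonzero weights at least $\rho$, Chazelle and Karntikoon \cite{CK} bound the
$1$-energy, which controls the sum of the diameters over the connected steps, by $3eN\rho^{-\lfloor N/2\rfloor}$.
The exponent is optimal for general weights \cite{C1}; see \cite{C2} for energy bounds on cut-balanced digraphs.
For equal-neighbor weights, $\rho=1/N$, and exponential lower bounds are due to Olshevsky and Tsitsiklis \cite{OT}.
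These upper bounds do not distinguish between different graphs $G^0$, and the time scales they give
exceed $(\lfloor N/2\rfloor+1)!$ by a factor at least exponential in $N$.
Factorials are known to occur without switching: Aksoy, Chung and Peng \cite{ACP} showed that the largest ratio of two
stationary probabilities of the random walk on a loopless strongly connected digraph is $(2/3+o(1))(N-1)!$.

Under the above assumptions, we determine the worst-case rate for every strongly connected $G^0$ up to an absolute constant
(Theorem \ref{thm:rate}). We then locate the consensus value, up to an absolute constant for directed networks
and exactly for bidirectional ones (Theorem \ref{thm:value}).
Two ideas are borrowed. Ordered sums and their decomposition along cuts come from \cite{HT}.
Recursive examples, in which one interaction is followed by consensus within a subgroup, appear in \cite{C1,C2}.
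The main new ingredient is a Lyapunov functional with nearly factorial weights and a nonlinear correction.
It is monotone for all digraphs in our class and loses only a bounded factor as $N\to\infty$.

\section{Problem statement}
Let $\xi_1(t),\dots,\xi_N(t)\in\R$ be the states of $N\ge2$ agents. They evolve by the normalized scheme of \cite{H},
\begin{equation}\label{scheme}
  \dot\xi_i=\sum_{j=1}^N a_{ij}(t)(\xi_j-\xi_i),\qquad a_{ij}(t)=\frac{g_{ij}(t)}{\sum_{l=1}^N g_{il}(t)} .
\end{equation}
We say that $i$ \emph{listens to} $j$ if $g_{ij}(t)>0$. These links form the digraph $G(t)$.
Loops are allowed, and an isolated agent listens only to itself. We fix a number $K\ge1$.

\begin{defin}
Measurable rates $g_{ij}$ are called admissible if, for all $t\ge0$,
\begin{itemize}
\item[(A1)] $g_{ij}(t)\in\{0\}\cup[1,K]$, and no row of $(g_{ij}(t))$ vanishes;
\item[(A2)] every weakly connected component of $G(t)$ is strongly connected.
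\end{itemize}
They are called bidirectional if, in addition, $g_{ij}(t)>0$ implies $g_{ji}(t)>0$.
A solution is a Lipschitz curve satisfying \eqref{scheme} almost everywhere.
\end{defin}

Fix a strongly connected digraph $G^0$ and put
$$
  T(t)=\mbox{meas}\{s\in[0,t];\ G(s)=G^0\},\qquad D(\xi)=\max_i\xi_i-\min_i\xi_i .
$$
The \emph{guaranteed rate} $\lambda(G^0)$ is the supremum of all $\lambda\ge0$ for which there is a $C$ such that
\begin{equation}\label{defrate}
  D(\xi(t))\le Ce^{-\lambda T(t)}D(\xi(0))
\end{equation}
for all admissible rates, all solutions and all $t\geq0$.
There is no dwell time, and the other graphs need not be subgraphs of $G^0$.

Our results are expressed through the numbers
$$
  q_m=1+Km,\qquad u_1=1,\qquad u_{m+1}=\frac{u_m}{q_m},\qquad Z_n=\sum_{m=1}^n u_m .
$$
For $K=1$ we have $u_m=1/m!$. For a vector $z$ with entries $z_{(1)}\le\dots\le z_{(n)}$, let
$$
  U(z)=\sum_{m=1}^n u_mz_{(m)},\qquad W(z)=\frac{U(z)}{Z_n}.
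$$
By the rearrangement inequality, $U(z)$ is the minimum of $\sum_m u_mz_m$ over all orderings of the entries.

Let $S$ be a nonempty proper set of agents. Suppose that in $G^0$ agent $i$ listens to $r_i$ agents on the other side of
the partition $(S,S^c)$ and to $s_i$ agents on its own side, a loop included. We define
\begin{equation}\label{Phi}
  \eta_i=\frac{r_i}{r_i+Ks_i},\qquad
  \Phi(G^0)=\min_{S}\bigl[U(\eta|_S)+U(\eta|_{S^c})\bigr].
\end{equation}
By (A1), $\eta_i$ is the smallest possible total of the $a_{ij}$ with $j$ on the other side.
For the same reason, in any admissible graph,
\begin{equation}\label{elem}
  \sum_{j\notin S}a_{ij}\ge\frac1{q_s}\quad
  \mbox{if $i$ listens to some $j\notin S$ and to at most $s$ agents of $S$.}
\end{equation}
Finally, $\cN_i$ denotes the set consisting of $i$ and the agents to which $i$ listens in $G^0$.

\begin{remark}\label{rem:need}\rm
Assumption (A2) cannot be dropped, so the theorem of \cite{H} needs an additional hypothesis.
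Examples in the same spirit can be found in \cite{M,BCGR}.
Let $\cN_i\cap\cN_j=\emptyset$, as happens in a directed cycle with $N\ge4$. Start from $0$ on $\cN_i$ and from $1$ elsewhere,
so that all speeds are at most $1$. Let the $k$-th visit to $G^0$ last $\delta_k=1/(4k)$.
Before it, let $\cN_i$ listen only to $i$ and everybody else only to $j$, until each agent is within $\delta_k$ of its leader.
The visit then moves each of $\xi_i$ and $\xi_j$ by at most $3\delta_k^2$.
Since $\sum\delta_k=\infty$ and $\sum3\delta_k^2<1/2$, the occupation time is infinite and there is no consensus.
\end{remark}

\section{Main results}
\begin{theorem}\label{thm:rate}
There is an absolute constant $c>0$ such that, for all $N\ge2$, $K\ge1$ and every strongly connected $G^0$,
$$
  c\,\Phi(G^0)\le\lambda(G^0)\le\Phi(G^0).
$$
More precisely, every solution of \eqref{scheme} with admissible rates satisfies
\begin{equation}\label{decay}
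  D(\xi(t))\le\tfrac54\exp\bigl(-c\,\Phi(G^0)\,T(t)\bigr)D(\xi(0)).
\end{equation}
For $\lambda>\Phi(G^0)$, estimate \eqref{defrate} fails already for periodic, piecewise constant admissible rates
that are symmetric whenever $G(t)\ne G^0$.
\end{theorem}

\begproof
We prove \eqref{decay} in Steps 1--4 and construct the examples in Steps 5 and 6.
The constant we obtain is very small, and we do not try to optimize it.

\textbf{Step 1: Cuts.}
Let $y_1\le\dots\le y_N$ be the ordered states and $d_m=y_{m+1}-y_m$ the gaps. These are Lipschitz functions of time.
Two Lipschitz functions have the same derivative almost everywhere on the set where they coincide.
Hence, at almost every time, any relabeling of the agents with $\xi_i=y_i$ also gives $\dot\xi_i=\dot y_i$.
We work at such a time and with such a labeling.

For $1\le m<N$, \emph{cut $m$} separates $\{1,\dots,m\}$ from the other agents. Put
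$$
  h_i^m=\sum_{j>m}a_{ij}\quad(i\le m),\qquad h_i^m=\sum_{j\le m}a_{ij}\quad(i>m).
$$
These numbers lie in $[0,1]$, and \eqref{scheme} becomes
\begin{equation}\label{ydot}
  \dot y_i=P_i-\sum_{k<i}d_kh_i^k,\qquad P_i:=\sum_{k=i}^{N-1}d_kh_i^k .
\end{equation}
Therefore, for any weights $v_i$,
\begin{equation}\label{flux}
  \sum_{i=1}^Nv_i\dot y_i=\sum_{m=1}^{N-1}d_mF_m(v),
\end{equation}
where
$$
  F_m(v)=B_m(v)-\sum_{j>m}v_jh_j^m,\qquad B_m(v)=\sum_{i\le m}v_ih_i^m .
$$
We call a cut \emph{active} if some link crosses it. An inactive cut has $B_m=F_m=0$.
By (A2), an active cut is crossed in both directions. For positive nonincreasing weights, \eqref{elem} then gives
\begin{equation}\label{active}
  B_m(v)\ge v_m/q_m .
\end{equation}

\textbf{Step 2: The Lyapunov functional.}
Given numbers $\sigma_m\ge25/m^2$, $m\geq1$, define
$$
  v_1=1,\qquad v_{m+1}=\frac{v_m}{(1+\sigma_m)q_m},\qquad \gamma_m=\sum_{j=m+2}^Nv_j\quad(m\ge0).
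$$
We have $v_m/v_{m+1}\ge K(m+25/m)\ge10K$. Summing geometric series, we get
\begin{equation}\label{gamma}
  \gamma_m\le\frac{10}9v_{m+2}\le\frac19v_{m+1},\qquad
  \gamma_m\le\frac{v_{m+1}}{q_{m+1}-1}\le\frac{v_{m+1}}{q_m}.
\end{equation}
The functional is
$$
  V(\xi)=\sum_{i=1}^Nv_iy_i-\sum_{m=1}^{N-2}\gamma_m(d_m-d_{m+1})_+ .
$$
The purpose of the second sum is the following. On a digraph, the negative part of $F_m$ may exceed $v_{m+1}$ by a relative amount
of order $1/m$. Absorbing this into $\sigma_m$ would make $\prod(1+\sigma_m)$ diverge.
The correction reduces the defect to order $1/m^2$.

Write $B_m=B_m(v)$ and $F_m=F_m(v)$. Let $E_m=B_m-v_{m+1}$ if cut $m$ is active, and $E_m=0$ otherwise. By \eqref{active},
\begin{equation}\label{excess}
  E_m\ge\sigma_mv_{m+1}\ge 25\,v_{m+1}/m^2\qquad\mbox{for active cuts.}
\end{equation}
In Step 3 we will prove that, almost everywhere,
\begin{equation}\label{key}
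  \frac{d}{dt}V(\xi)\ge\frac16\,\cE,\qquad \cE:=\sum_{m=1}^{N-1}d_mE_m\ge0 .
\end{equation}

We call an active cut $k$ \emph{strong} if $B_k\ge5v_{k+1}$, and \emph{weak} otherwise. A weak cut $k$ has two properties.
\begin{itemize}
\item[(a)] Agent $k$ is the only agent $i\le k$ with $h_i^k>0$.
Otherwise \eqref{elem} would give $B_k\ge v_{k-1}/q_k\ge10v_k/q_k\ge10v_{k+1}$.
\item[(b)] If $k\ge2$, then cut $k-1$ is active. Otherwise agent $k$ would listen to at most one agent of $\{1,\dots,k\}$,
namely itself, and $B_k\ge v_k/(1+K)\ge5v_{k+1}$.
\end{itemize}
Put $R_i=v_iP_i-v_{i+1}d_i$ if cut $i$ is weak, and $R_i=v_iP_i$ otherwise.
For a weak cut, (a) gives $v_iP_i\ge d_iB_i$, so $R_i\ge0$ in all cases. Since $\sum_iv_iP_i=\sum_kd_kB_k$,
\begin{equation}\label{sumR}
  \sum_iR_i=\sum_{k\ {\rm strong}}d_kB_k+\sum_{k\ {\rm weak}}d_kE_k\le\frac54\,\cE .
\end{equation}

\textbf{Step 3: Monotonicity.}
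By \eqref{flux}, we have $\frac{d}{dt}V=\cE+\sum_{m=1}^{N-1}X_m$ almost everywhere, with
$$
  X_m=d_m(F_m-E_m)+\chi_m\gamma_m(\dot y_m-2\dot y_{m+1}+\dot y_{m+2}).
$$
Here $\chi_m=1$ if $d_m>d_{m+1}$ and $\chi_m=0$ otherwise. For $m=N-1$ the second term is absent and $F_m\ge E_m$, so $X_{N-1}\ge0$.

Let $m\le N-2$, and let $Q_m$ be the sum of $d_k$ over the active cuts $k<m$. By \eqref{ydot}, $\dot y_m\ge-Q_m$. We claim that
\begin{equation}\label{X}
  X_m\ge-2\gamma_mQ_m-\frac29R_{m+1}-L_m,
\end{equation}
where
$$
  L_m=\begin{cases}
   0&\mbox{if cut $m+1$ is inactive,}\\
   \gamma_md_{m+1}&\mbox{if cut $m+1$ is strong,}\\
   4\gamma_md_m/q_m&\mbox{if cut $m+1$ is weak.}
  \end{cases}
$$

\emph{Case 1: cut $m+1$ is inactive.} Then $h_j^m=0$ for $j\ge m+2$, so $F_m\ge E_m$.
Moreover, $\dot y_{m+1}\le0\le\dot y_{m+2}$. Hence $X_m\ge-\gamma_mQ_m$.

\emph{Case 2: cut $m+1$ is active and cut $m$ is inactive.} By (b), cut $m+1$ is strong.
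We have $F_m=E_m=0$, $\dot y_{m+1}=P_{m+1}$ and $\dot y_{m+2}\ge-d_{m+1}$. Thus
$X_m\ge-\gamma_m(Q_m+2P_{m+1}+d_{m+1})$. By \eqref{gamma}, $2\gamma_mP_{m+1}\le\frac29R_{m+1}$, and \eqref{X} follows.

\emph{Case 3: both cuts are active.} Put $\beta=1-h_{m+1}^m\ge0$. Then
\begin{align*}
  F_m-E_m&\ge\beta v_{m+1}-\gamma_m,\\
  \dot y_{m+1}&\le P_{m+1}-(1-\beta)d_m,\\
  \dot y_{m+2}&\ge-d_{m+1}-d_m-Q_m .
\end{align*}
If cut $m+1$ is weak, then by (a) agent $m+1$ listens to somebody outside $\{1,\dots,m\}$. In that case \eqref{elem} gives $\beta\ge1/q_m$.

Suppose first that $d_m\le d_{m+1}$. Then $X_m\ge d_m(\beta v_{m+1}-\gamma_m)$.
This is always at least $-\gamma_md_{m+1}$, and in the weak case it is nonnegative by \eqref{gamma}. So \eqref{X} holds.

Suppose now that $d_m>d_{m+1}$. The above estimates add up to
\begin{equation}\label{X2}
  X_m\ge\beta d_m(v_{m+1}-2\gamma_m)-\gamma_md_{m+1}-2\gamma_mQ_m-2\gamma_mP_{m+1}.
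\end{equation}
The first term is nonnegative, which gives \eqref{X} in the strong case.
In the weak case, the first two terms of \eqref{X2} sum to at least
$$
  d_m\Bigl(\frac{v_{m+1}}{q_m}-\frac{2\gamma_m}{q_m}-\gamma_m\Bigr)\ge-\frac{2\gamma_md_m}{q_m},
$$
while
$$
  2\gamma_mP_{m+1}=\frac{2\gamma_m}{v_{m+1}}\,(R_{m+1}+v_{m+2}d_{m+1})\le\frac29R_{m+1}+\frac{2\gamma_md_m}{q_m}.
$$
This completes the proof of \eqref{X}.

It remains to sum over $m$. For an active cut $k$, \eqref{gamma} and \eqref{excess} yield
$$
  2\sum_{m>k}\gamma_m\le\frac{200}{81}\,v_{k+3}\le\frac{200}{81}\,\frac{v_{k+1}}{k^2}\le\frac8{81}E_k,
$$
so $\sum_m2\gamma_mQ_m\le\frac8{81}\cE$. By \eqref{sumR}, $\frac29\sum_mR_{m+1}\le\frac5{18}\cE$.
If cut $m+1$ is strong, then $E_{m+1}\ge4v_{m+2}$, so $L_m\le\frac5{18}d_{m+1}E_{m+1}$.
If it is weak, then cut $m$ is active by (b), so $L_m\le4d_mv_{m+1}/m^2\le\frac4{25}d_mE_m$. Since
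$$
  \frac8{81}+\frac5{18}+\frac5{18}+\frac4{25}<\frac56,
$$
we obtain \eqref{key}.

\textbf{Step 4: Decay of the diameter.}
In terms of the gaps,
\begin{equation}\label{Vgaps}
  V(\xi)=(1+\gamma_0)y_1+\sum_{m=1}^{N-1}v_{m+1}d_m+\sum_{m=1}^{N-2}\gamma_m\min(d_m,d_{m+1}).
\end{equation}
Because $v_{m+1}+\gamma_m\le\gamma_0\le1/9$, the two sums together lie between $0$ and $\gamma_0D(\xi)$.
Hence $\Psi(\xi):=-V(\xi)-V(-\xi)$ satisfies
\begin{equation}\label{Psi}
  \tfrac89D\le\Psi\le\tfrac{10}9D .
\end{equation}
The curve $-\xi$ is also a solution. We give it the reversed labeling and mark its quantities by a prime. By \eqref{key},
\begin{equation}\label{Psidot}
  -\frac{d}{dt}\Psi(\xi)\ge\frac16\sum_{m=1}^{N-1}d_m(E_m+E'_{N-m})\ge0 .
\end{equation}

We now choose the $\sigma_m$. Write $\Phi=\Phi(G^0)$. Let $\alpha_m=\Phi/(4u_{m+1})$ if $u_{m+1}>\Phi/4$ and $\alpha_m=0$ otherwise,
and put $\sigma_m=25/m^2+\alpha_m$. The nonzero $\alpha_m$ are less than $1$, and consecutive ones have ratio at least $3$,
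so $\sum_m\alpha_m\le3/2$. Consequently, the nonincreasing sequence $v_i/u_i$ is bounded below by the absolute constant
$$
  \theta=\frac{e^{-3/2}}\kappa,\qquad\mbox{where}\quad\kappa=\prod_{m=1}^\infty\Bigl(1+\frac{25}{m^2}\Bigr)<\infty .
$$
We claim that an active cut with $B_m(u)\ge\Phi/2$ has $E_m\ge\theta\Phi/4$. If $u_{m+1}\le\Phi/4$, this follows from
$E_m\ge(v_m/u_m)(B_m(u)-u_{m+1})$. Otherwise it follows from \eqref{excess}, which gives $E_m\ge\alpha_mv_{m+1}$.

When $G(t)=G^0$, all cuts are active, and $h_i^m\ge\eta_i$ for the partition given by cut $m$.
By the rearrangement inequality and \eqref{Phi}, $B_m(u)+B'_{N-m}(u)\ge\Phi$.
Applying the claim to $\xi$ or to $-\xi$, we get $E_m+E'_{N-m}\ge\theta\Phi/4$ for every $m$. At these times, \eqref{Psi} and \eqref{Psidot} give
$$
  -\frac{d}{dt}\Psi\ge\frac{\theta\Phi}{24}D\ge\frac{3\theta}{80}\,\Phi\,\Psi .
$$
At almost all other times $\frac{d}{dt}\Psi\le0$. Integrating and using \eqref{Psi} again, we obtain \eqref{decay} with $c=3\theta/80$.

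\textbf{Step 5: Steering a group.}
Consider piecewise constant, symmetric, admissible rates for $n$ agents on finite time intervals,
and let $\cM_n$ be the closure of the set of their transition matrices.
It is closed under products and under relabeling. Disjoint groups can be steered one after the other,
so a block diagonal matrix with blocks in $\cM_n$ and $\cM_{n'}$ belongs to $\cM_{n+n'}$. We claim that
\begin{equation}\label{steer}
  \one w^n\in\cM_n,\qquad w^n:=(u_1,\dots,u_n)/Z_n,
\end{equation}
where $\one$ is the column of ones.

We first make a calculation for two groups. Let $p$ and $p'$ be probability row vectors on $S$ and $S^c$,
and let $\Pi$ be block diagonal with blocks $\one p$ and $\one p'$.
Let $A=(a_{ij})$ be constant, and let $h_i$ be the total of the $a_{ij}$ with $j$ on the other side from $i$.
The matrix $\Pi e^{\delta(A-I)}$ maps the vector with values $x$ on $S$ and $x'$ on $S^c$
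to the vector with values $x+\mu(x'-x)$ and $x'+\mu'(x-x')$, where
\begin{equation}\label{mu}
  \mu=\delta\sum_{i\in S}p_ih_i+O(\delta^2),\qquad \mu'=\delta\sum_{i\in S^c}p'_ih_i+O(\delta^2).
\end{equation}
It multiplies $x'-x$ by $1-\mu-\mu'$ and preserves $\mu'x+\mu x'$.

Claim \eqref{steer} is trivial for $n=1$. Assume it for $n$, and take $S=\{1,\dots,n\}$, $S^c=\{n+1\}$ and $p=w^n$.
Let the nonzero rates be
$$
  g_{nj}=g_{jn}=K\quad(j\le n),\qquad g_{n,n+1}=g_{n+1,n}=1 .
$$
Then $h_n=1/q_n$, $h_{n+1}=1$, and the other $h_i$ vanish. For small $\delta>0$,
$$
  \lim_{k\to\infty}\bigl(\Pi e^{\delta(A-I)}\bigr)^k\,\Pi=\one\,\frac{(\mu'w^n,\ \mu)}{\mu+\mu'}\in\cM_{n+1}.
$$
By \eqref{mu}, $\mu/\mu'\to u_{n+1}/Z_n$ as $\delta\to0$. Hence this matrix tends to $\one w^{n+1}$, which proves \eqref{steer}.

\textbf{Step 6: The slow example.}
Take any nonempty proper $S$. Give the links of $G^0$ the rate $1$ if they cross the partition and the rate $K$ otherwise,
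so that $h_i=\eta_i$. Order each side by increasing $\eta_i$, and let $p$ and $p'$ be the corresponding vectors from \eqref{steer}.
By \eqref{mu}, the map induced by $\Pi e^{\delta(A-I)}$ on $\R^N/\R\one$ has the eigenvalue
$$
  1-\delta\Lambda_S+O(\delta^2),\qquad \Lambda_S:=W(\eta|_S)+W(\eta|_{S^c}).
$$
We approximate $\Pi$ by the transition matrix $M$ of piecewise constant symmetric rates with no link between $S$ and $S^c$.
By continuity of eigenvalues, $M$ can be chosen so that the spectral radius of $Me^{\delta(A-I)}$ on $\R^N/\R\one$
is at least $1-\delta\Lambda_S-O(\delta^2)$.

Now alternate periodically between a visit of length $\delta$ to $G^0$ and the rates that produce $M$.
After $k$ periods, $T=k\delta$. Since $D$ is a norm on $\R^N/\R\one$, estimate \eqref{defrate} for these rates forces
$e^{-\lambda\delta}\ge1-\delta\Lambda_S-O(\delta^2)$.
For $\lambda>\Lambda_S$ this is false when $\delta$ is small. Thus
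\begin{equation}\label{upper}
  \lambda(G^0)\le\min_S\Lambda_S\le\Phi(G^0),
\end{equation}
where the last inequality holds because $Z_n\ge1$.
\finproof

The size of $\Phi(G^0)$ is mostly decided by one combinatorial parameter.
Let $b\geq 0$ be the largest integer for which there are sets $I$ and $J$ of $b$ agents each with
$\cN_i\cap\cN_j=\emptyset$ for all $i\in I$, $j\in J$.
Let the degree $\Delta$ be the least integer such that each $\cN_i$ has at most $\Delta$ elements
and each agent belongs to at most $\Delta$ of the $\cN_i$.

\begin{cor}\label{cor:graphs}
Let $K=1$ and $n=\lfloor N/2\rfloor$, and let $G^0$ range over the strongly connected digraphs on $N$ agents.
\begin{itemize}
\item[(i)] The worst graph satisfies $\displaystyle \frac{c}{(n+1)!}\le\min_{G^0}\lambda(G^0)\le\frac2{(n+1)!}$.
\item[(ii)] Every $G^0$ satisfies $\displaystyle \frac{c}{\Delta\,(b+1)!}\le\lambda(G^0)\le\frac4{(b+1)!}$, and $b\ge\lfloor N/(\Delta^2+1)\rfloor$.
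\item[(iii)] For each $\eps\in(0,1)$ there is a $c_\eps>0$ such that, for large $N$, the bound $\Delta^2\le(1-\eps)N$ implies
$\lambda(G^0)\le N^{-c_\eps\log\log N}$. In contrast, for infinitely many $N$ there is a $G^0$ with
$\Delta=\lceil\sqrt N\,\rceil$ and $\lambda(G^0)\ge c/\Delta$.
\end{itemize}
\end{cor}

\begproof
(i) The smaller side of a partition has $m\le n$ agents, and one of them has $\eta_i\ge1/q_m$. Hence $\Phi\ge u_m/q_m\ge u_{n+1}$.
Next, take two complete graphs with loops, on $n$ and $N-n$ agents, and join them by one two-way link.
This graph has $\Phi\le u_{n+1}+u_{N-n+1}\le2u_{n+1}$.

(ii) We have $\eta_i=0$ exactly when $\cN_i$ lies on one side of the partition. Hence on one of the two sides at most $b$ of the $\eta_i$ vanish.
By strong connectivity this side has a nonzero $\eta_i$, and all nonzero $\eta_i$ are at least $1/\Delta$. Thus $\Phi\ge u_{b+1}/\Delta$.
Conversely, take $S=\bigcup_{i\in I}\cN_i$, or any $S$ if $b=0$. Each side then has at least $b$ vanishing $\eta_i$,
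so $\Phi\le2\sum_{m>b}u_m\le4u_{b+1}$.
Finally, each $\cN_i$ meets at most $\Delta^2$ of the $\cN_j$. So any set $I$ of $\lfloor N/(\Delta^2+1)\rfloor$ agents leaves enough agents to form $J$.

(iii) Each $\cN_j$ is disjoint from at least $\eps N$ of the $\cN_i$. Choose $I$ uniformly among the sets of size
$k=\lfloor\log N/(2\log(2/\eps))\rfloor$. For large $N$ we have $k\le\eps N/2$, so the expected number of $j$
with $\cN_j$ disjoint from all $\cN_i$, $i\in I$, is at least $N(\eps/2)^k\ge\sqrt N\ge k$. Hence $b\ge k$, and (ii) gives the first claim.

For a prime $p$ and $N=p^2+p+1$, Singer \cite{S} constructed a set $H$ of $p+1$ residues modulo $N$ whose differences cover all residues.
After a translation, $0,1\in H$. Let agent $i$ listen to the agents in $i+H$.
This digraph is strongly connected and has $\Delta=p+1=\lceil\sqrt N\,\rceil$ and $b=0$.
\finproof

In particular, for $K=1$ every family of graphs $G^0$ of bounded degree, expanders included, has $\log(1/\lambda(G^0))$ of order $N\log N$.

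We turn to the consensus value. If the rates are admissible and $T(t)\to\infty$, then by Theorem \ref{thm:rate}
the nested intervals $[y_1(t),y_N(t)]$ shrink to a point $\xi^\infty$.
By linearity, $\xi^\infty=\pi\cdot\xi(0)$ for a probability vector $\pi$ that depends only on the rates. We call it the \emph{influence vector}.
Let $\cP$ be the convex hull of all permutations of $w^N=(u_1,\dots,u_N)/Z_N$. Then $W(\xi)=\min_{p\in\cP}p\cdot\xi$.

\begin{theorem}\label{thm:value}
Let $G^0$ be strongly connected, and consider admissible rates with $T(t)\to\infty$.
\begin{itemize}
\item[(i)] With the absolute constant $c$ of Theorem \ref{thm:rate},
$$
  \xi^\infty-\min_i\xi_i(0)\ge c\,\bigl(W(\xi(0))-\min_i\xi_i(0)\bigr),
$$
and the same holds for $-\xi$.
\item[(ii)] If the rates are bidirectional, then $W(\xi(0))\le\xi^\infty\le-W(-\xi(0))$, and $\pi\in\cP$.
\item[(iii)] Every point of $\cP$ is a limit of influence vectors of admissible rates that are symmetric up to a finite time
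and have the graph $G^0$ afterwards.
\end{itemize}
Thus (i) is sharp up to the value of $c$. If all links of $G^0$ are two-way, then $\cP$ is exactly the closure of the set of
influence vectors of bidirectional rates.
\end{theorem}

\begproof
We treat the three statements in turn.

\textbf{Step 1: Directed networks.}
Take $\sigma_m=25/m^2$, so that $v_i\ge u_i/\kappa$. By \eqref{key}, $(1+\gamma_0)\xi^\infty\ge V(\xi(0))$.
With $y_1$ and $d_m$ evaluated at time zero, \eqref{Vgaps} gives
$$
  \xi^\infty-y_1\ge\frac9{10\kappa}\sum_mu_{m+1}d_m .
$$
On the other hand,
$$
  W(\xi(0))-y_1=\frac1{Z_N}\sum_md_m\sum_{j=m+1}^Nu_j\le\frac32\sum_mu_{m+1}d_m .
$$
This proves (i), since $3/(5\kappa)\ge c$.

\textbf{Step 2: Bidirectional networks.}
For $m,r\ge1$ and $x=Km\ge1$ we have
\begin{equation}\label{tail}
  \frac{u_{m+1}+\dots+u_{m+r}}{u_m}\le\frac1{x+1}\sum_{l=0}^{r-1}(x+2)^{-l}\le\frac r{x+r}.
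\end{equation}
Indeed, the second inequality is an equality for $r=1$, and for $r=2$ it reads $x+3\le2(x+1)$.
For $r\ge3$, the middle term is at most $(x+2)/(x+1)^2$. This is at most $3/(x+3)$, because $2x^2+x-3\ge0$.

Fix a cut $m$ and an agent $i\le m$ that listens to $r$ agents $j>m$. These are the only agents $j>m$ that listen to $i$. By \eqref{tail},
$$
  \sum_{j>m}u_ja_{ji}\le u_{m+1}+\dots+u_{m+r}\le u_m\frac r{r+Km}\le u_ih_i^m .
$$
Summing over $i\le m$, we obtain
\begin{equation}\label{bi}
  F_m(u)\ge0\qquad\mbox{for all }m.
\end{equation}
By \eqref{flux}, $W(\xi(t))$ is nondecreasing, and so is $W(-\xi(t))$. This gives the bounds on $\xi^\infty$.
Since $\pi\cdot\xi\ge\min_{p\in\cP}p\cdot\xi$ for every $\xi\in\R^N$, the separation theorem yields $\pi\in\cP$.

\textbf{Step 3: Attainability.}
Let $\cP'$ be the set of row vectors $p$ with $\one p\in\cM_N$. It contains $w^N$ by \eqref{steer}.
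It is invariant under permutations and under $p\mapsto pM$ for $M\in\cM_N$.
A single two-way link shows that $(1-s)I+s\tau\in\cM_N$ for every transposition matrix $\tau$ and $0\le s\le1/2$.
By permutation invariance, $\cP'$ is therefore preserved by these matrices for all $s\in[0,1]$.
By the classical theorems on majorization \cite[Chapters 2 and 4]{MOA}, every point of the convex hull of the permutations of a vector
is obtained from that vector by finitely many such matrices. Hence $\cP\subset\cP'$.

Given $p\in\cP$, use symmetric rates with transition matrix $M$ close to $\one p$, followed forever by constant rates on $G^0$.
If the latter have the influence vector $\pi^0$, then $\pi=\pi^0M$, which is close to $\pi^0\one p=p$.
\finproof

Inequality \eqref{bi} also gives the leading constant of the worst rate for bidirectional networks.

\begin{cor}
Let $K=1$ and $n=\lfloor N/2\rfloor$. Let $\lambda_N$ be the minimum of the guaranteed rate over all connected $G^0$ with two-way links,
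where only bidirectional rates are allowed in \eqref{defrate}. Then
$$
  \lambda_N=\frac{\nu+O(1/N)}{(e-1)\,(n+1)!},
$$
with $\nu=2$ for even $N$ and $\nu=1$ for odd $N$.
\end{cor}

\begproof
For the upper bound, use the two joined complete graphs of Corollary \ref{cor:graphs}(i).
The examples behind \eqref{upper} are then bidirectional, and $\Lambda_S=u_{n+1}/Z_n+u_{N-n+1}/Z_{N-n}$.

For the lower bound, let $k\le n$ and apply \eqref{flux} to the weights $(u_1,\dots,u_k,0,\dots,0)$.
Their fluxes are nonnegative, by \eqref{bi} for $m<k$ and trivially for $m\ge k$. The $k$-th flux equals $B_k(u)$.
So $\sum_{i\le k}u_iy_i$ is nondecreasing, and by \eqref{active} its derivative is at least $u_{k+1}d_k$ when $G(t)=G^0$.
The same applies to $-\xi$. Put $\omega_n=1$, $\omega_k=2u_{n+1}/u_{k+1}$ for $k<n$, and
$$
  \Omega=\sum_{k=1}^n\omega_k\sum_{i=1}^ku_i(y_{N+1-i}-y_i).
$$
Since $\sum_{k<n}\omega_k\le3/q_n$, we have $D\le\Omega\le(1+3/q_n)Z_nD$. The function $\Omega$ is nonincreasing, and when $G(t)=G^0$,
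$$
  -\dot\Omega\ge\sum_{k=1}^n\omega_ku_{k+1}(d_k+d_{N-k})\ge\nu u_{n+1}D .
$$
Hence $\lambda_N\ge\nu u_{n+1}/((1+3/q_n)Z_n)$. It remains to note that $Z_n=e-1+O(1/N)$.
\finproof

Theorem \ref{thm:value} measures how emergent the consensus value is.
For bidirectional rates, the initial datum confines it to the interval $[W(\xi(0)),-W(-\xi(0))]$, and to no smaller closed set.
Taking $K=1$ and a coordinate vector as $\xi(0)$, we see that the infimum of the influence of one agent is
$$
  \frac{u_N}{Z_N}=\frac1{\lfloor(e-1)N!\rfloor}.
$$
One-way links within strongly connected components can lower this infimum by at most an absolute factor.
They can, however, take $\pi$ out of $\cP$. Let $N=3$ and $K=1$, and let the agents $1$, $2$, $3$ listen to
$\{1,3\}$, $\{1\}$, $\{1,2\}$, respectively. At $\xi(0)=(0,1,1)$ the velocity is $(\frac12,-1,-\frac12)$,
so $U(\xi(t))$ has the right derivative $-\frac1{12}$.
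Running this graph briefly and then applying Theorem \ref{thm:value}(iii) gives $\xi^\infty<W(\xi(0))$.
Thus the constant in Theorem \ref{thm:value}(i) cannot be replaced by $1$. We do not know its optimal value.

\end{document}
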